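# Causal discovery under mean independence without linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean independence of the disturbances generically identifies a linear acyclic model. It appears to say nothing when the mechanisms are unrestricted, because every regression residual is mean independent of its regressors. We show that it still identifies much of the graph, and often all of it. For any DAG, any dependent disturbance law with a regular density, and generic nonlinear mechanisms, we give a complete graphical criterion for conditional independence and for the variables that enter each regression. Under order-dependent mean independence, the criterion identifies the Markov equivalence class. It also identifies the parents of every variable at which the ordered Markov property fails, so each such failure orients the same edges as an intervention. Every DAG in the resulting class reproduces the data. Under shared volatility, every regression that ignores one of its covariates is a structural equation, and the regressions determine the DAG if and only if it has no edge of one explicit type. Generic polynomial mechanisms orient these edges as well.

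## 1. Introduction

Most methods for learning a directed acyclic graph (DAG) from observational data assume independent structural disturbances. Constraint-based methods use independence through the causal Markov condition and recover a Markov equivalence class (Spirtes et al., 2000). Other methods orient the remaining edges by combining independence with a functional form, such as linearity (Shimizu et al., 2006), additive noise (Hoyer et al., 2008; Peters et al., 2014) or location-scale noise (Immer et al., 2023; Chikahara, 2026). A single unobserved volatility factor, common to all equations, violates the assumptions of all these methods.

Mesters, Ribot, Seigal and Zwiernik (2026) showed that independence is not needed in the linear case. In their model, LiMIAM, later disturbances are only mean independent of earlier ones, and the DAG is identified for generic coefficients and generic disturbance moments. Their argument rests on linearity: a wrong order is detected because it makes some conditional mean nonlinear. They observe that with arbitrary mechanisms either of two variables can be written as a function of the other plus a mean-independent error. They conclude that a nonlinear theory needs a restricted function class, and they leave that theory open.

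This paper shows that no function class is needed. A complete DAG does fit every distribution, but a missing edge makes a variable drop out of a regression. Unlike conditional independence, this relation has a direction. When the disturbances are dependent, it can hold in the causal direction and fail in the other.

Our main result, Theorem 3.5, determines exactly when a variable drops out. The disturbance law is fixed, subject only to a regularity condition on its density. Genericity concerns the mechanisms alone. In particular, the result holds almost surely after an arbitrarily small Gaussian process perturbation of any given mechanisms. Table 1 lists the consequences.

| Disturbances | What independence and mean-independence relations reveal |
|---|---|
| independent | the Markov equivalence class |
| order-dependent mean independent | the Markov equivalence class, and the parents of each variable at which the ordered Markov property fails (Theorem 4.1) |
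| shared volatility | the whole DAG, unless it has a *free* edge (Theorem 4.6) |

*Table 1. Identification with unrestricted mechanisms.*

The criterion belongs to the literature on generic faithfulness (Meek, 1995a; Spirtes et al., 2000). Boeken et al. (2026) prove nonparametric versions for distributions that are Markov to the DAG, which ours need not be. Our augmented graph adapts the construction of Andersson et al. (2001) for chain graphs, whose completeness Levitz et al. (2001) proved using Gaussian models. We go beyond these results in two respects. We treat conditional means as well as conditional distributions, and we cannot choose the disturbance law when constructing a dependence. Constraint-based learning with weaker tests has been studied under an assumed faithfulness condition (Averin et al., 2026). For mean independence we prove that condition.

Asymmetric independence relations are familiar for stochastic processes, where time supplies the direction (Didelez, 2008; Manten et al., 2025). Changes in the noise are also known to help when the regimes are observed (Rigobon, 2003; Peters et al., 2016), and dependent components can be identified when the mixing is linear (Mesters and Zwiernik, 2024; Ribot et al., 2025). We use one distribution, with no time index, regime labels or linearity. Schultheiss and Bühlmann (2024) assess whether a nonlinear regression is causal through independence properties of its residual. Theorem 4.5 gives a criterion for a setting in which those properties fail.

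Section 2 introduces the model and an example. Section 3 proves the criterion, and Section 4 derives the identification results. Section 5 turns them into an algorithm. The two longer proofs are in Appendix A.

## 2. Motivation: dependent disturbances and the asymmetry of regression

### 2.1. Recursive nonlinear models and first-moment assumptions

Let $\mathcal G$ be a DAG on $[p]$, labeled so that parents precede children. We write $\mathrm{pa}(j)$ for the parents of $j$, put $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$, and let $\mathrm{fa}(M)=\bigcup_{j\in M}\mathrm{fa}(j)$. The set $\mathrm{nd}(j)$ contains all vertices other than $j$ and its descendants. The set $\mathrm{an}(S)$ consists of $S$ and its ancestors, and $A$ is *ancestral* if $\mathrm{an}(A)=A$. We omit braces around singletons and write $\perp$ for independence.

We consider the model
$$X_j=f_j(X_{\mathrm{pa}(j)})+\varepsilon_j,\qquad j=1,\dots,p,\tag{1}$$
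where $\varepsilon$ is integrable. Except in Section 4.4, the tuple $f=(f_1,\dots,f_p)$ lies in the space $\mathcal F$ of continuous mechanisms of at most linear growth. The mechanism of a source is a constant.

For ancestral $A$, the map $x\mapsto x-f(x)$ is a triangular bijection of $\mathbb R^A$ that preserves Lebesgue measure. Hence $X_A$ and $\varepsilon_A$ generate the same $\sigma$-field. If $\varepsilon_A$ has density $q_A$, then $X_A$ has density
$$q_A(x-f(x)).\tag{2}$$

**Assumption 2.1 (Order-dependent mean independence).** For every $j$, we have $\mathbb E[\varepsilon_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}]=0$.

Mesters et al. (2026) use a pairwise condition in their linear theory, and this joint condition in their simulations and specification test. It is equivalent to
$$\mathbb E[X_j\mid X_1,\dots,X_{j-1}]=f_j(X_{\mathrm{pa}(j)}).$$
Apart from its mean, $X_j$ may depend on all earlier variables in any way.

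For $j\notin S$, the *relevant set* of the regression of $X_j$ on $X_S$ is
$$R(j\mid S)=\{k\in S:\ \mathbb E[X_j\mid X_S]\ne\mathbb E[X_j\mid X_{S\setminus k}]\ \text{in }L^1\}.$$

### 2.2. Population failure of independence-based discovery

Suppose that $\varepsilon=\sigma Z$, where $Z$ has independent centered coordinates and $\sigma$ is a common random scale. Every observation then carries information about $\sigma$. We will see that, for generic mechanisms, no conditional independence holds. The PC algorithm therefore returns the complete graph at the population level, whatever $\mathcal G$ is. Regressions behave differently.

**Example 2.2.** In the chain $1\to2\to3$, we have $\mathbb E[X_3\mid X_1,X_2]=f_3(X_2)$. In the reverse regression, $X_2$ and $X_3$ reveal $\varepsilon_3$. This is informative about $\sigma$, which governs how much $X_2$ says about $X_1$. Theorem 4.5 gives the following pattern.

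| DAG | $R(3\mid 1,2)$ | $R(1\mid 2,3)$ |
|---|---|---|
| $1\to2\to3$ | $\{2\}$ | $\{2,3\}$ |
| $1\leftarrow2\leftarrow3$ | $\{1,2\}$ | $\{2\}$ |
| $1\leftarrow2\to3$ | $\{2\}$ | $\{2\}$ |

These three DAGs are Markov equivalent. With independent disturbances, every entry would be $\{2\}$.

## 3. A separation criterion for regressions

The results of this section do not require mean independence.

### 3.1. Regular disturbances and generic mechanisms

Throughout, $|\cdot|$ is the maximum norm.

**Assumption 3.1 (Regularity).** The vector $\varepsilon$ has a positive density $q$. For some $\delta>0$, this density extends holomorphically to the tube $\{z\in\mathbb C^p:|\operatorname{Im}z|<\delta\}$, and $(1+|z|)|q(z)|$ is integrable over the tube.

Finite Gaussian mixtures are regular, as are multivariate $t$ laws with more than one degree of freedom. Any integrable random vector becomes regular after adding independent $N(0,\tau^2I)$ noise, however small $\tau>0$ is. Adding such noise preserves mean independence.

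Let $\mathcal F_0\subset\mathcal F$ be the space of tuples whose components vanish at infinity, with arbitrary constants at the sources. We give it the supremum norm and call the sets $f+\mathcal F_0$ *cosets*. We equip $\mathcal F$ with the $\sigma$-field generated by the evaluation maps.

A probability law on $\mathcal F$ is *diffuse* if its null sets are preserved under translation by every element of some dense linear subspace of $\mathcal F_0$. For an example, fix $f$ and add independent Gaussian processes with squared exponential or Matérn covariance, and Gaussian constants at the sources. The resulting law is diffuse by the Cameron–Martin theorem, because the associated reproducing kernel Hilbert spaces are dense in $C_0$ (Sriperumbudur et al., 2011).

A set $E\subset\mathcal F$ is *negligible* if it is null for every diffuse law and meets every coset in a closed nowhere dense set. Finite unions of negligible sets are negligible. A property holds for *generic* $f$ if it holds outside a negligible set, which may depend on $\mathcal G$ and $q$.

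**Lemma 3.2 (Dichotomy).** *Under Assumption 3.1, let $E$ be the set of $f$ for which a given relation $k\notin R(j\mid S)$, or a given relation $X_a\perp X_k\mid X_C$, holds. If $E$ contains no coset, then $E$ is negligible.*

The proof is in Appendix A.

### 3.2. The augmented graph

We say that $c,d\in A$ *interact in $A$* if $\partial_c\partial_d\log q_A\not\equiv0$. For $c\neq d$, this means that $\varepsilon_c$ and $\varepsilon_d$ are dependent given the rest of $\varepsilon_A$. Every $c$ interacts with itself, since a density cannot be log-affine in one coordinate.

For ancestral $A$, the *augmented graph* $\mathcal G^A$ is the undirected graph on $A$ in which distinct vertices $u,v$ are adjacent if
$$u\in\mathrm{fa}(c)\quad\text{and}\quad v\in\mathrm{fa}(d)\qquad\text{for some }c,d\text{ that interact in }A.$$
It contains the moral graph of the subgraph induced on $A$. The two coincide when the disturbances are independent.

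For $J,S\subseteq[p]$, define
$$\Gamma(J\mid S)=\{k\in S:\ \mathcal G^{\mathrm{an}(J\cup S)}\text{ has a path from }J\text{ to }k\text{ with no vertex in }S\setminus k\}.$$
Paths of length zero are allowed, so $J\cap S\subseteq\Gamma(J\mid S)$.

**Lemma 3.3 (Soundness).** *Under Assumption 3.1, and for every $f$, the density (2) is a product of positive factors indexed by complete subsets of $\mathcal G^A$. Consequently, if $k\in S\setminus\Gamma(J\mid S)$, then $X_J\perp X_k\mid X_{S\setminus k}$.*

*Proof.* By the Hammersley–Clifford theorem, $q_A(z)$ is a product of factors $\psi_K(z_K)$ over sets $K$ of pairwise interacting vertices. With $z=x-f(x)$, each factor is a function of $x_{\mathrm{fa}(K)}$, and $\mathrm{fa}(K)$ is complete in $\mathcal G^A$. Factorization implies the global Markov property (Lauritzen, 1996, Chapter 3). Apply it with $A=\mathrm{an}(J\cup S)$. ∎

### 3.3. Completeness

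If $j\notin\mathrm{an}(S)$, we write
$$h(z)=\mathbb E[\varepsilon_j\mid\varepsilon_{\mathrm{an}(S)}=z],\qquad M(j,S)=\{c\in\mathrm{an}(S):\partial_ch\not\equiv0\}.\tag{3}$$
The function $h$ is real analytic; see Section A.1.

Integrating out unobserved vertices could cancel the dependence carried by a path. The next result shows that no regular disturbance law forces such a cancellation.

**Proposition 3.4 (No forced cancellation).** *Under Assumption 3.1, let $k\in S$. None of the following relations holds on an entire coset:*

* *(A) $X_a\perp X_k\mid X_{S\setminus\{a,k\}}$, where $a\in S\setminus k$ and $k\in\Gamma(a\mid S\setminus a)$;*
* *(B) $k\notin R(a\mid S)$, where $a\in\mathrm{an}(S)\setminus S$ and $k\in\Gamma(a\mid S)$;*
* *(C) $\mathbb E[\varepsilon_j\mid X_S]=\mathbb E[\varepsilon_j\mid X_{S\setminus k}]$, where $j\notin\mathrm{an}(S)$ and $k\in\Gamma(\mathrm{fa}(M(j,S))\mid S)$.*

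The proof is in Appendix A. Each unobserved ancestor of $S$ has a child, and we use the mechanism of that child to confine the ancestor to one or two values. The integrals then reduce to a product of $2\times2$ matrices along a path. The use of binary variables along a path recalls Meek (1995a). Here it has to be achieved without changing $q$.

**Theorem 3.5 (Complete criterion).** *Under Assumption 3.1, the following statements hold for generic $f$.*

*(a) For all $J$, $S$ and $k\in S$,*
$$X_J\perp X_k\mid X_{S\setminus k}\iff k\notin\Gamma(J\mid S).$$

*(b) For all $S$ and $j\notin S$,*
$$R(j\mid S)=\begin{cases}\Gamma(j\mid S),&j\in\mathrm{an}(S),\\[2pt] \Gamma(\mathrm{pa}(j)\mid S)\ \cup\ \Gamma(\mathrm{fa}(M(j,S))\mid S),&j\notin\mathrm{an}(S).\end{cases}$$

*Proof.* There are finitely many relations, so we may treat them one at a time.

(a) One implication is Lemma 3.3. Let $k\in\Gamma(J\mid S)$. If $k\in J$, independence fails because $X$ has a density. Otherwise, take a shortest path as in the definition of $\Gamma(J\mid S)$. It starts at some $a\in J\setminus S$, and its interior avoids $J\cup S$. The relation $X_J\perp X_k\mid X_{S\setminus k}$ implies
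$$X_a\perp X_k\mid X_{(J\cup S)\setminus\{a,k\}}.$$
By Proposition 3.4(A), applied to $J\cup S$, and Lemma 3.2, this holds only on a negligible set.

(b) Suppose first that $j\in\mathrm{an}(S)$. Lemma 3.3 gives $R(j\mid S)\subseteq\Gamma(j\mid S)$. Proposition 3.4(B) and Lemma 3.2 give the reverse inclusion generically.

Now suppose that $j\notin\mathrm{an}(S)$, and put $J=\mathrm{pa}(j)$ and $M=M(j,S)$. Then
$$\mathbb E[X_j\mid X_S]=\mathbb E[f_j(X_J)\mid X_S]+\mathbb E[h(\varepsilon_{\mathrm{an}(S)})\mid X_S].\tag{4}$$
Since $h(\varepsilon_{\mathrm{an}(S)})$ is a function of $X_{\mathrm{fa}(M)}$, Lemma 3.3 shows that $R(j\mid S)$ lies in the stated union. Let $k$ belong to that union. By Lemma 3.2, it suffices to rule out that $k\notin R(j\mid S)$ on an entire coset.

Assume first that $k\in\Gamma(J\mid S)$. Adding $g\in C_0(\mathbb R^J)$ to $f_j$ changes neither $X_S$ nor $X_J$, and it adds $\mathbb E[g(X_J)\mid X_S]$ to (4). If $k\notin R(j\mid S)$ on a coset, this term is a function of $X_{S\setminus k}$ for every $g$. Thus $X_J\perp X_k\mid X_{S\setminus k}$ on the coset, contradicting (a).

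If $k\notin\Gamma(J\mid S)$, the first term in (4) is a function of $X_{S\setminus k}$ for every $f$. The second term equals $\mathbb E[\varepsilon_j\mid X_S]$, and Proposition 3.4(C) applies. ∎

**Remark 3.6.** Part (a) determines all conditional independences of $X$. Because the density is positive, $X_J\perp X_K\mid X_C$ holds if and only if $X_J\perp X_k\mid X_{(C\cup K)\setminus k}$ for every $k\in K$.

## 4. Identification under order-dependent mean independence

We call a feature of the model *generically identifiable* if a single rule, applied to the distribution of $X$, returns it for every DAG, every admissible disturbance law and generic mechanisms.

### 4.1. Identification from failures of the Markov property

Call a triple $(j,S,k)$, with $j\notin S$ and $k\in S$, *strict* if
$$k\notin R(j\mid S)\qquad\text{but}\qquad X_j\not\perp X_k\mid X_{S\setminus k}.$$
Thus $X_k$ is informative about $X_j$ but not about its mean. Let $D$ be the set of $j$ for which a strict triple $(j,S,k)$ exists. This set is determined by the distribution of $X$.

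Let $[\mathcal G]_D$ be the class of DAGs with the same skeleton and v-structures as $\mathcal G$ and the same parents at every $j\in D$. This is the interventional Markov equivalence class of Hauser and Bühlmann (2012) for observational data together with a separate intervention on each vertex of $D$.

**Theorem 4.1 (Generic identification without a function class).** *Under Assumptions 2.1 and 3.1, the class $[\mathcal G]_D$ and the mechanisms $f_j$ for $j\in D$ are generically identifiable. More precisely, the following statements hold for generic $f$.*

*(i) Vertices $i,j$ are nonadjacent if and only if, for some $C\subseteq[p]\setminus\{i,j\}$, either $i\notin R(j\mid C\cup i)$ or $j\notin R(i\mid C\cup j)$. For any such $C$, a common neighbor $l$ satisfies $i\to l\leftarrow j$ if and only if $l\notin C$.*

*(ii) If $(j,S,k)$ is strict, then a neighbor $c$ of $j$ is a child of $j$ if and only if $c\notin S$ and $X_c\not\perp X_k\mid X_{S\setminus k}$.*

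*(iii) The set $D$ contains every $j$ at which the ordered Markov property $X_j\perp X_{[j-1]}\mid X_{\mathrm{pa}(j)}$ fails. This property fails exactly when*
$$\varepsilon_j\not\perp\varepsilon_{[j-1]}\mid\varepsilon_{P},\qquad P=\{c:\mathrm{fa}(c)\subseteq\mathrm{pa}(j)\}.$$

*Proof.* (i) If $i<j$ are nonadjacent, Assumption 2.1 allows us to take $C=\mathrm{pa}(j)$.

Conversely, we claim that $i\notin R(j\mid S)$, with $S=C\cup i$, implies that $C$ d-separates $i$ and $j$. If it does not, the moral graph on $\mathrm{an}(S\cup j)$ has a path from $j$ to $i$ that avoids $C$. Choose a shortest one.

If $j\in\mathrm{an}(S)$, this path shows that $i\in\Gamma(j\mid S)$. Otherwise the neighbors of $j$ in this moral graph are its parents, and the path contains exactly one of them. Deleting $j$ leaves a path in the moral graph on $\mathrm{an}(S\cup\mathrm{pa}(j))$, so $i\in\Gamma(\mathrm{pa}(j)\mid S)$. Both cases contradict Theorem 3.5(b), which proves the claim.

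Adjacent vertices are never d-separated. The statement about $l$ holds because $C$ must block the path $i,l,j$.

(ii) Strictness and Theorem 3.5(a) give $k\in\Gamma(j\mid S)\setminus R(j\mid S)$. By part (b), it follows that $j\notin\mathrm{an}(S)$ and $k\notin\Gamma(\mathrm{pa}(j)\mid S)$. Hence every parent $c$ satisfies $X_c\perp X_k\mid X_{S\setminus k}$, and every child lies outside $S$.

Let $c$ be a child. Since $X_{\{j,c\}}\not\perp X_k\mid X_{S\setminus k}$, we have $k\in\Gamma(\{j,c\}\mid S)$. This set and $\Gamma(c\mid S)$ are defined in the same augmented graph, in which $c$ and $j$ are adjacent. Neither vertex is in $S$, so $k\in\Gamma(c\mid S)$. Now apply Theorem 3.5(a).

(iii) By positivity, the ordered Markov property fails if and only if $X_j\not\perp X_k\mid X_{[j-1]\setminus k}$ for some $k\in[j-1]\setminus\mathrm{pa}(j)$. By Assumption 2.1, the triple $(j,[j-1],k)$ is then strict. By Theorem 3.5(a), such a $k$ exists if and only if $j$ has a neighbor outside $\mathrm{pa}(j)$ in $\mathcal G^{[j]}$. This happens if and only if $j$ interacts in $[j]$ with some $d\in[j-1]\setminus P$, which is the stated dependence.

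Parts (i) and (ii) determine $[\mathcal G]_D$. For $j\in D$, the mechanism is recovered from $f_j(X_{\mathrm{pa}(j)})=\mathbb E[X_j\mid X_{\mathrm{pa}(j)}]$. ∎

These rules require no knowledge of which disturbances are dependent or of the form of their dependence.

### 4.2. Non-identifiability within the class

**Proposition 4.2.** *Under Assumptions 2.1 and 3.1, every DAG in $[\mathcal G]_D$ carries a model (1), with measurable mechanisms, that generates the distribution of $X$ and satisfies Assumption 2.1 in one of its topological orders.*

*Proof.* Write the density of $X$ as the product of its successive conditional densities $\kappa_1\cdots\kappa_p$. This factorization has two properties:

* for $l\in D$, the mean of $\kappa_l$ depends only on the parents of $l$;
* for $l\notin D$, the whole kernel $\kappa_l$ is conditional only on the parents of $l$.

The second follows from positivity and the absence of strict triples $(l,[l-1],k)$.

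An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. Chickering (1995) proved that two Markov equivalent DAGs are joined by a sequence of covered edge reversals that uses only edges on which they differ. Within $[\mathcal G]_D$, these edges have no endpoint in $D$. It therefore suffices to preserve the two properties when reversing a covered edge $i\to j$ with $i,j\notin D$.

The kernel $\kappa_j$ is conditional only on $\mathrm{fa}(i)$. We may thus move $j$ to the position immediately after $i$ without changing any kernel. Next write
$$\kappa_i(x_i\mid x_{\mathrm{pa}(i)})\,\kappa_j(x_j\mid x_i,x_{\mathrm{pa}(i)})=\kappa_j'(x_j\mid x_{\mathrm{pa}(i)})\,\kappa_i'(x_i\mid x_j,x_{\mathrm{pa}(i)})$$
and exchange $i$ and $j$ in the order. The new order is topological for the new DAG, and both properties hold. After the last reversal, take the conditional means as mechanisms. ∎

Thus Assumption 2.1 cannot reject any member of $[\mathcal G]_D$, and all members have the same number of edges. The new representations need not be generic, and stronger assumptions can exclude some of them.

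### 4.3. Identification under shared volatility

**Assumption 4.3 (Pervasive dependence).** For every $j$, we have $\mathbb E[\varepsilon_j\mid\varepsilon_{\mathrm{nd}(j)}]=0$. Any two vertices interact in every ancestral set that contains them.

**Example 4.4.** Let $\varepsilon=\sigma Z$ be regular, where $Z$ has independent centered coordinates with positive densities, and $\sigma>0$ is nonconstant and independent of $Z$. This covers multivariate $t$ disturbances. It also covers every regular such $Z$ when $\sigma$ is confined to a compact subset of $(0,\infty)$.

Each $\varepsilon_j$ has mean zero given all the other disturbances. For distinct $c,d\in A$, put $W=\varepsilon_{A\setminus\{c,d\}}$. The conditional law of $\sigma$ given $W$ is equivalent to its unconditional law, so
$$\operatorname{Cov}(|\varepsilon_c|^{1/2},|\varepsilon_d|^{1/2}\mid W)=\mathbb E|Z_c|^{1/2}\,\mathbb E|Z_d|^{1/2}\operatorname{Var}(\sigma^{1/2}\mid W)>0.$$
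Hence Assumption 4.3 holds for every DAG.

**Theorem 4.5 (Sparse regressions are structural).** *Under Assumptions 3.1 and 4.3, and for generic $f$, no two coordinates of $X$ are conditionally independent given any set of other coordinates. Moreover,*
$$R(j\mid S)=\begin{cases}\mathrm{pa}(j),&\mathrm{pa}(j)\subseteq S\subseteq\mathrm{nd}(j),\\ S,&\text{otherwise.}\end{cases}\tag{5}$$
*In particular, if $R(j\mid S)\neq S$, then $R(j\mid S)=\mathrm{pa}(j)$ and $\mathbb E[X_j\mid X_S]=f_j(X_{\mathrm{pa}(j)})$.*

*Proof.* All augmented graphs are complete. Thus $\Gamma(J\mid S)$ equals $J$ if $J\subseteq S$, and equals $S$ otherwise. If $j\notin\mathrm{an}(S)$, then $\mathrm{an}(S)\subseteq\mathrm{nd}(j)$, so $h=0$ and $M(j,S)=\varnothing$. Apply Theorem 3.5 and (4). ∎

The last statement uses only the distribution of $(X_j,X_S)$, so the other variables may be unobserved. One irrelevant covariate shows that $S$ contains every direct cause of $X_j$ and none of its effects.

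Call an edge $i\to j$ *free* if every other vertex is a common parent of $i$ and $j$, a common child, or a descendant of a common child.

**Theorem 4.6 (Identification of the whole DAG).** *The sets (5) determine $\mathcal G$ if and only if $\mathcal G$ has no free edge. Under Assumptions 3.1 and 4.3, every DAG without a free edge is therefore generically identifiable. Reversing a free edge does not change the set of distributions satisfying*
$$\mathbb E[X_l\mid X_{\mathrm{nd}(l)}]=\mathbb E[X_l\mid X_{\mathrm{pa}(l)}]\qquad\text{for all }l.$$

*Proof.* Call $j$ *saturated* if $\mathrm{pa}(j)=\mathrm{nd}(j)$. By (5), $j$ is unsaturated if and only if $R(j\mid S)\ne S$ for some $S$. In that case $\mathrm{nd}(j)$ is the largest such $S$, and $\mathrm{pa}(j)=R(j\mid S)$. Hence two DAGs give the same sets (5) exactly when they have the same unsaturated vertices, with the same parents and nondescendants.

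A free edge is covered. Its endpoints are saturated before and after reversal, and every other vertex keeps its parents and nondescendants. This proves that the condition is necessary. It also proves the last statement, because a saturated vertex imposes no restriction.

Conversely, suppose that $\mathcal G'\neq\mathcal G$ gives the same sets. Saturated vertices are pairwise adjacent, so each DAG orders them totally. For saturated $j$, the set of its unsaturated parents is
$$T(j)=\{u\text{ unsaturated}:j\notin\mathrm{nd}(u)\}.$$
This set is the same in both DAGs, and it is nondecreasing along each order. The level sets of $T$ are therefore intervals, and the DAGs can differ only in edges inside these intervals.

Choose a level set $K$ on which they differ, and let $i\to j$ be its first two vertices in $\mathcal G$. Then $\mathrm{pa}(j)=\mathrm{fa}(i)$, and $L=[p]\setminus\mathrm{fa}(j)$ is the set of descendants of $j$. To prove that $i\to j$ is free, it suffices to show that every source $u$ of the subgraph of $\mathcal G$ on $L$ is a common child.

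If $u$ is saturated, this holds because $i,j\in\mathrm{nd}(u)$. Suppose that $u$ is unsaturated. Then $K=\{i,j\}$, since a third vertex of $K$ would be the only source of $L$. So $\mathcal G'$ contains $j\to i$, and $L$ is the set of descendants of $i$ in $\mathcal G'$. The vertex $u$ has the same parents in both DAGs, and none lies in $L$. Being a descendant of $j$ in $\mathcal G$ and of $i$ in $\mathcal G'$, it is a child of both. ∎

**Remark 4.7.** If $p\ge3$, a free edge lies in a triangle. Every DAG on at least three vertices with a triangle-free skeleton is therefore generically identifiable under shared volatility. So is every disconnected DAG. For instance, the direction between two variables is identified once we observe a third, isolated variable that shares their volatility.

**Remark 4.8.** Theorem 4.6 is consistent with Proposition 4.2. The fork in Example 2.2 reproduces the distribution of the chain $1\to2\to3$ in the order $2,1,3$. Its disturbances then satisfy Assumption 2.1 but not Assumption 4.3.

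### 4.4. Polynomial mechanisms

A function class can orient the remaining edges. Mesters et al. (2026) propose doing this under a detectability assumption that excludes reverse representations. For polynomials of degree at least two, such representations are generically impossible.

**Proposition 4.9.** *Let $\varepsilon$ have a density and moments of all orders. Let the $f_j$ be polynomials of degree at most $m\ge2$, with coefficient vector $\theta$. For Lebesgue almost every $\theta$, the regression $\mathbb E[X_i\mid X_S]$ is not a polynomial whenever $i\notin S$ and $S$ contains a child of $i$. Hence every order in which $X$ follows a polynomial model satisfying Assumption 2.1 is a topological order of $\mathcal G$.*

*Proof.* Fix an edge $i\to j$, a set $S$ containing $j$ but not $i$, and a degree bound $N\geq1$. Let $\rho_\theta$ be the least squares residual of $X_i$ on the polynomials of degree at most $N$ in $X_S$. The Gram matrix is nonsingular because $X$ has a density. Hence $\mathbb E[\rho_\theta\,\pi(X_S)]$ is a rational function of $\theta$, without real poles, for every polynomial $\pi$. It suffices to show that these functions do not all vanish identically. Suppose that they do.

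Take $f_j=(x_i+sx_i^2)/\tau$ and set the other mechanisms to zero. Rescale $X_j$ by $\tau$ and let $\tau\to0$. The regressors converge, with all moments, to
$$Y_s=(\varepsilon_i+s\varepsilon_i^2,\ \varepsilon_{S\setminus j}),$$
which has a density. We obtain polynomials $g_s$ of degree at most $N$, with coefficients analytic in $s$, such that $\varepsilon_i-g_s(Y_s)$ is orthogonal to every polynomial in $Y_s$.

Write this residual as $r_s(Y_0)$, where $r_s$ is a polynomial of degree at most $2N$. If $r_s$ does not vanish for all $s$, then $r_s=s^nr+O(s^{n+1})$ with $r\ne0$. Dividing $\mathbb E[r_s(Y_0)r(Y_s)]=0$ by $s^n$ and letting $s\to0$ gives $\mathbb E[r(Y_0)^2]=0$, a contradiction.

Thus $x=g_s(x+sx^2,y)$ identically. This is impossible for $s\ne0$, because $x\mapsto x+sx^2$ is not injective. ∎

## 5. A causal discovery algorithm under mean independence

Theorem 4.1 leads to a variant of the PC algorithm.

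**Algorithm 1 (MeanPC).**

1. Start with the complete undirected graph. For $\ell=0,1,\dots$, consider each ordered adjacent pair $(j,i)$ and each set $C$ of $\ell$ other current neighbors of $j$. If $i\notin R(j\mid C\cup i)$, delete the edge and store $C$.
2. For nonadjacent $i,j$ and each common neighbor $l$ outside their stored set, orient $i\to l\leftarrow j$.
3. For each $j$ with a strict triple $(j,S,k)$, orient all edges at $j$ by Theorem 4.1(ii).
4. Apply the orientation rules of Meek (1995b).

With exact tests, Step 1 never removes a true edge, so it eventually tries $C=\mathrm{pa}(j)$ for each remaining nonadjacent pair $i<j$. By Theorem 4.1, Steps 1–3 then recover $[\mathcal G]_D$ for generic mechanisms. Searching only some triples in Step 3 may leave edges unoriented, but it produces no false orientation.

Under Assumption 4.3, tests of full conditional independence are unnecessary. An unsaturated vertex $j$, together with its parents and nondescendants, is revealed by the sets $S=\mathrm{pa}(j)\cup k$. If in-degrees are at most a fixed known $d$, then $O(p^{d+2})$ regressions with at most $d+1$ covariates determine all the sets (5).

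The hypothesis $k\notin R(j\mid S)$ is the usual null hypothesis of nonparametric variable significance. Tests such as that of Lundborg et al. (2024) can be used in Step 1.

## 6. Conclusion

Mean independence supports causal discovery without linearity. For regular disturbances and generic mechanisms, we have characterized every conditional independence and the relevant set of every regression. Dependence among the disturbances leaves the Markov equivalence class identifiable. Wherever it breaks the ordered Markov property, it also identifies the parents and the mechanism of the affected variable.

Our results concern population distributions, and we give no finite-sample guarantees. They do not contain the linear theory of Mesters et al. (2026), since linear mechanisms may belong to the exceptional set. Two extensions remain open. One is to weaken analyticity, which would have to account for interactions that occur only in part of the sample space. The other is to let the scale of a disturbance be a fixed function of the observed parents, so that the disturbance law changes with the mechanisms.

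## Appendix A. Omitted proofs

### A.1. Integral representations

We may assume that $\delta\le1$. The mean value inequality on polydiscs of radius $\delta/2$ gives a finite measure $\mu$ on $\mathbb R^p$ such that
$$(1+|z|)|q(z)|\le\mu\{\xi:|\xi-\operatorname{Re}z|\le1\}\qquad\text{for }|\operatorname{Im}z|\le\delta/2.$$
Here $\mu$ is a constant multiple of the image of the measure $(1+|z|)|q(z)|\,dz$ on the tube under $z\mapsto\operatorname{Re}z$.

Let $A$ be ancestral. When a vertex $j\notin A$ is specified, let $h(z)=\mathbb E[\varepsilon_j\mid\varepsilon_A=z]$. Integrate the bound above over the real coordinates outside $A$. This shows that $q_A$ and $hq_A$ extend holomorphically to $|\operatorname{Im}z|<\delta/2$, where
$$(1+|z|)|q_A(z)|+|(hq_A)(z)|\le2^{p+1}\mu\{\xi:|\xi_A-\operatorname{Re}z|\le1\}.\tag{6}$$
In particular, $h$ is real analytic.

Let $S\subseteq A$ and $H=A\setminus S$. Let $\varphi(x,z)$ be one of the functions $1$, $x_a$ with $a\in H$, or $h(z)$. For Borel mechanisms of at most linear growth, define
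$$I_f[\varphi](x_S)=\int_{\mathbb R^H}\varphi(x,z)\,q_A(z)\,dx_H,\qquad z=x-f(x).$$
Then $I_f[1]$ is the density of $X_S$, and $I_f[\varphi]/I_f[1]$ is the regression of $\varphi(X_A,\varepsilon_A)$ on $X_S$.

Fix $f\in\mathcal F$ and replace it by $f+g$, where $g$ is Borel, $|g|\le b$ and $|\operatorname{Im}g|<\delta/2$. Induction along the causal order gives $|x|\le C(1+|z|)$, with $C$ depending only on $f$ and $b$. For fixed $x_S$, the substitution $u=(x-f(x))_H$ preserves Lebesgue measure. By (6), the integrand is at most a constant multiple of
$$\mu\{\xi:|\xi_H-u|\le b+1\},$$
which is integrable in $u$. Dominated convergence gives three properties:

* **(I1)** $I_f[\varphi]$ is continuous in $x_S$.
* **(I2)** If real Borel tuples $g_n$ converge to $g$ pointwise and boundedly, then $I_{f+g_n}[\varphi]\to I_{f+g}[\varphi]$ pointwise.
* **(I3)** For $g\in\mathcal F_0$, the function $t\mapsto I_{f+tg}[\varphi](x_S)$ is real analytic.

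By (I1), for $a,k\in S$ and $C=S\setminus\{a,k\}$, the relation $X_a\perp X_k\mid X_C$ is equivalent to
$$\det\big(I_f[1](x_a^r,x_k^s,x_C)\big)_{r,s\in\{0,1\}}=0\quad\text{for all arguments.}\tag{7}$$
Likewise, the regression of $\varphi(X_A,\varepsilon_A)$ on $X_S$ is a function of $X_{S\setminus k}$ if and only if
$$\det\begin{pmatrix}I_f[1](x_k^0,x_{S\setminus k})&I_f[1](x_k^1,x_{S\setminus k})\\ I_f[\varphi](x_k^0,x_{S\setminus k})&I_f[\varphi](x_k^1,x_{S\setminus k})\end{pmatrix}=0\quad\text{for all arguments.}\tag{8}$$

### A.2. Proof of Lemma 3.2

The set $E$ is defined by (7), or by (8) with $A=\mathrm{an}(S\cup j)$ and $\varphi=x_j$. By (I1), rational arguments suffice, so $E$ is measurable. By (I2), it is closed in each coset. By (I3), a line with direction in $\mathcal F_0$ either lies in $E$ or meets it in a countable set.

If $E$ had an interior point in a coset, it would contain every line through that point, and hence the coset. So $E$ is nowhere dense in each coset.

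For the measure statement we use a standard slicing argument; see Phelps (1978). Let $\Pi$ be diffuse, with associated subspace $W$. Choose $g_1,g_2,\ldots\in W$ dense in $\mathcal F_0$, and put
$$E_n=\{f\in E:f+g_n\notin E\}.$$
The complement of $E$ is open and nonempty in every coset, so $E=\bigcup_nE_n$. A line with direction $g_n$ that meets $E_n$ is not contained in $E$, and therefore meets $E_n$ in a countable set. Fubini's theorem gives
$$\int_{\mathbb R}\Pi(E_n-tg_n)\,dt=0.$$
Some translate of $E_n$ by an element of $W$ is thus null, and so $\Pi(E_n)=0$. ∎

### A.3. Proof of Proposition 3.4

Put $A=\mathrm{an}(S)$ and $H=A\setminus S$. Relation (A) is identity (7). Relations (B) and (C) are identity (8), with $\varphi=x_a$ and $\varphi=h(z)$ respectively. Suppose that the relevant identity holds for every $f$ in a coset.

**Step 1: restricting the integrals.** Fix $f$ in the coset and bounded open sets $U_l\subset\mathbb R$ for $l\in H$. We claim that the identity remains true when all integrals are restricted to $\prod_{l\in H}U_l$.

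Every $l\in H$ has a child $c(l)\in A$. For each $l$, add
$$t_l\,\mathbf 1\{x_l\notin U_l\}$$
to the mechanism of $c(l)$. Each added function is a bounded pointwise limit of continuous compactly supported functions of $x_{\mathrm{pa}(c(l))}$. By (I2), the identity holds for every choice of the real numbers $t_l$.

We send these numbers to $+\infty$ one at a time, in decreasing order of $l$, keeping the arguments of the determinant fixed. Consider the step for $l$. By induction, the integrals are already restricted to $x_m\in U_m$ for all $m\in H$ with $m>l$. The numbers $t_m$ with $m<l$ are held fixed.

On the region $x_l\in U_l$, the integrands do not depend on $t_l$. Consider the region $x_l\notin U_l$, and put $c=c(l)$. The coordinate $x_c$ is bounded, because either $c\in S$, or $c\in H$ and $c>l$. The mechanisms of the other vertices do not involve $t_l$. Induction along the causal order therefore gives
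$$|x|\le C(1+|z|)$$
with $C$ independent of $t_l$. The equation defining $z_c$ then gives $t_l\le C'(1+|z|)$.

Now use (6) and the measure-preserving substitution $x_H\mapsto z_H$. The contribution of this region to each integral is at most a constant multiple of
$$\mu\{\xi:|\xi|\ge t_l/C'-2\},$$
which tends to zero. This completes the induction and proves the claim.

**Step 2: reduction to a path.** Define a starting set $J$ by $J=\{a\}$ in cases (A) and (B), and $J=\mathrm{fa}(M(j,S))$ in case (C). Among the paths from $J$ to $k$ provided by the hypothesis, choose a shortest one,
$$v_0,v_1,\dots,v_n=k.$$
It has no chords in $\mathcal G^A$, and only $v_0$ belongs to $J$. All its vertices other than $k$ lie in $H$, except that $v_0\in S$ in case (A). The value $n=0$ can occur only in case (C).

Choose two distinct numbers $y_v^0,y_v^1$ for each vertex $v$ on the path, and one number $y_v$ for every other vertex of $A$. For $\mathbf r=(r_0,\dots,r_n)\in\{0,1\}^{n+1}$, let $y^{\mathbf r}\in\mathbb R^A$ be the corresponding point, with coordinate $y_{v_i}^{r_i}$ at $v_i$.

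Let $B$ be any real matrix indexed by $A$, with $B_{cu}=0$ unless $u\in\mathrm{pa}(c)$. Define
$$w(\mathbf r)=q_A((I-B)y^{\mathbf r}),\qquad K_{rs}=\sum_{\mathbf r:\ r_0=r,\ r_n=s}w(\mathbf r).$$

The coset contains a tuple $f$ whose components in $A$ equal $Bx$ on a neighborhood of all the points $y^{\mathbf r}$. Apply Step 1 to this $f$, with $U_l$ the $\eta$-neighborhood of the one or two values chosen for $l$. Evaluate the determinant at the values chosen for the vertices of $S$. Divide each integral by $(2\eta)^{|H|}$ and let $\eta\to0$. The identity becomes
$$\lambda\det K=0,\qquad\lambda=\begin{cases}1&\text{in case (A)},\\ y_a^1-y_a^0&\text{in case (B)},\\ h^1-h^0&\text{in case (C)}.\end{cases}\tag{9}$$
Here $h^{r_0}=h((I-B)y^{\mathbf r})$. This value depends only on $r_0$, because $h((I-B)x)$ is a function of $x_J$ and only $v_0$ lies in $J$.

**Step 3: factoring the determinant.** Suppose that $n\ge1$. A complete subset of $\mathcal G^A$ meets the chordless path in at most two vertices, and these are consecutive. By Lemma 3.3,
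$$w(\mathbf r)=\prod_{i=1}^n\Psi_i(r_{i-1},r_i)$$
for $2\times2$ matrices $\Psi_i$ with positive entries. Hence $K=\Psi_1\cdots\Psi_n$.

Let $w_i(r,s)$ be the value of $w$ at $r_{i-1}=r$ and $r_i=s$, with all other indices zero. Put
$$\Delta_i=\log\frac{w_i(0,0)\,w_i(1,1)}{w_i(0,1)\,w_i(1,0)}.$$
All factors other than $\Psi_i$ cancel in this ratio, so $\det\Psi_i=0$ if and only if $\Delta_i=0$. Thus (9) gives
$$\lambda\,\Delta_1\cdots\Delta_n=0.$$
For $n=0$, the matrix $K$ is diagonal with positive diagonal entries, and the same conclusion holds with an empty product.

Each factor is a real analytic function of the free entries of $B$ and the chosen numbers $y$, defined on the whole Euclidean space of these parameters. The product vanishes on a nonempty open set. One of the factors must therefore vanish identically.

**Step 4: no factor vanishes identically.** Suppose that $\Delta_i\equiv0$, and put $u=v_{i-1}$ and $v=v_i$. Differentiating in $y_u^1$ and $y_v^1$ gives
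$$\sum_{c,d\in A}(I-B)_{cu}(I-B)_{dv}\,\partial_c\partial_d\log q_A(z)=0.$$
This holds for all $B$ and all $z$, because $I-B$ is invertible.

The entry $(I-B)_{cu}$ equals $1$ if $c=u$, is a free variable if $c$ is a child of $u$, and is zero otherwise. Since $u\ne v$, the pairs $(c,d)$ with $u\in\mathrm{fa}(c)$ and $v\in\mathrm{fa}(d)$ contribute distinct monomials in $B$. Hence $\partial_c\partial_d\log q_A\equiv0$ for every such pair. This contradicts the adjacency of $u$ and $v$ in $\mathcal G^A$.

In cases (A) and (B), clearly $\lambda\not\equiv0$. In case (C), differentiating $\lambda\equiv0$ in $y_{v_0}^1$ would give
$$\sum_{c\in A}(I-B)_{cv_0}\,\partial_ch(z)=0\qquad\text{for all }B\text{ and }z.$$
Then $\partial_ch\equiv0$ whenever $v_0\in\mathrm{fa}(c)$, contradicting $v_0\in\mathrm{fa}(M(j,S))$.

No factor vanishes identically, so the relation cannot hold on an entire coset. ∎
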